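\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\X}{\bm{X}}
\newcommand{\U}{\bm{U}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\trans}{^\top}
\newcommand{\Un}{\mathcal{U}_n}
\newcommand{\Lp}[2]{\|#2\|_{L^{#1}}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic normality for the kurtosis estimator
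of elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xu and Wang (2024) estimate the kurtosis of a high-dimensional elliptical
distribution by a ratio of U-statistics, and state a central limit theorem with
a light-tailed and a heavy-tailed case. We give one short argument for both
cases. To first order, the estimation error is the centered sample mean of
$W^2$, where $W$ is the sum of a radial term and an independent angular term.
The argument also shows that the theorem is false as originally stated: both
cases need a Lindeberg condition on the radius, and the second needs a
restriction on its variance. We prove that the Lindeberg condition is necessary
and sufficient, and verify it for the families treated in that paper.
\end{abstract}

\section{Introduction}

Elliptical distributions keep the geometry of the normal law and allow other
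tails, which makes them a standard model for financial and genomic data. A
random vector $\X\in\mathbb{R}^p$ is elliptical if
\begin{equation}\label{eq:model}
  \X=\bmu+\xi\bSig^{1/2}\U,
\end{equation}
with $\bSig$ positive definite, $\U$ uniform on the unit sphere, and a radius
$\xi\ge0$ that is independent of $\U$ and normalized by $\E\xi^2=p$. The
kurtosis parameter
\[
  \theta=\frac{\E\xi^4}{p(p+2)}
\]
equals one for normal data. It enters, for instance, the limit laws of spectral
statistics of the sample covariance matrix \citep{hu}.

Several estimators of $\theta$ are available when $p$ is large. \citet{ke}
combine moments of individual coordinates. \citet{wl23} use the variance of the
squared norm and obtain consistency when $p\asymp n$. For centered data with
$p\asymp n$, \citet{wl24} prove a central limit theorem for an estimator of this
kind, using a H\'ajek projection and a detailed analysis of covariances of
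quadratic forms. They allow any $\bSig$, but require $\var(\xi^2)=O(p)$ and eight
moments of $\xi^2$. The closest work is \citet{zxw}, whose estimator we study. It
allows an unknown mean, heavy tails and any relative growth of $p$ and $n$. The
proof there starts from exact third and fourth moments of quadratic forms
\citep{bao}, expands $\E\|\X_1-\X_2\|^6$ and $\E\|\X_1-\X_2\|^8$, and analyzes ten
coefficients of the resulting trace polynomials in each of two cases. In the
light-tailed case the answer appears only after the leading orders cancel.

We keep the linearization of the ratio used by \citet{zxw} and the projection
method of \citet{hoeffding}. The simplification has three parts. (1) We write the
kernel in centered variables, so that each of its terms already has the right
size and the triangle inequality bounds the remainder. (2) We replace the
squared norm, which is a product of a radial and an angular factor, by the sum of
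their fluctuations. The variance then follows from independence, without the
trace polynomials. (3) We prove a single limit theorem, from which the two cases
follow by substitution.

The statement also needs a correction. The last step in \citet{zxw} applies the
classical central limit theorem to variables whose law changes with $n$, and their
hypotheses do not justify this. We give counterexamples to both cases of their
Theorem 2.2 and identify the missing condition. Their consistency theorem holds
as stated, and in fact with no condition on $p$ or $\bSig$.

Section \ref{sec:method} recalls the estimator, Section \ref{sec:theory} states
the theorems, and Section \ref{sec:examples} gives examples and counterexamples.
Section \ref{sec:conclusions} concludes. The proofs are in Appendix
\ref{sec:proofs}, and they use no result of \citet{zxw}.

\section{Main results}

\subsection{Methodology}\label{sec:method}

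Let $\X_1,\dots,\X_n$ be independent observations from \eqref{eq:model}. The
dimension, the parameters and the law of $\xi$ may all depend on $n$. For
$g=g(\X_1,\dots,\X_4)$, let $\Un g$ be the average of $g(\X_i,\X_j,\X_k,\X_l)$
over all ordered quadruples of distinct indices. The estimator of \citet{zxw} is
\[
  \hat\theta_n=\frac{T_1+T_2-2T_3}{T_2+2T_3},
\]
defined arbitrarily if the denominator vanishes, where
\begin{align*}
  T_1&=\tfrac14\,\Un\big[(\|\X_1-\X_2\|^2-\|\X_3-\X_4\|^2)^2\big],\\
  T_2&=\tfrac14\,\Un\big[\|\X_1-\X_2\|^2\|\X_3-\X_4\|^2\big],\\
  T_3&=\tfrac14\,\Un\big[((\X_1-\X_2)\trans(\X_3-\X_4))^2\big].
\end{align*}

Our analysis rests on the factorization $\|\X-\bmu\|^2/\tr\bSig=R(1+V)$, where
\[
  R=\frac{\xi^2}{p}\qquad\text{and}\qquad
  V=\frac{p\,\U\trans\bSig\U}{\tr\bSig}-1
\]
are independent. Put
\[
  v=\var(R),\qquad W=(R-1-v)+V,
\]
and let $W_i$ be the value of $W$ for the $i$th observation. The matrix $\bSig$
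enters through
\[
  s=\frac{\tr\bSig^2}{\tr^2\bSig},\qquad
  q=2\Big(s-\frac1p\Big),\qquad
  \gamma=\frac{\tr\bSig^4}{\tr^2\bSig^2}.
\]
The size of $W^2$ and the relative error of our expansion are measured by
\[
  \delta=\big[\E(R-1)^4\big]^{1/2}+s\qquad\text{and}\qquad
  \varepsilon=n^{-1/2}+\gamma^{1/2}.
\]

\subsection{Consistency and asymptotic normality}\label{sec:theory}

Limits are taken as $n\to\infty$, and $x_n\sim y_n$ means $x_n/y_n\to1$.

\begin{assum}\label{as1}
$\tr\bSig^4/\tr^2\bSig^2\to0$.
\end{assum}
\begin{assum}\label{as2}
$\E\xi^8=O(p^4)$.
\end{assum}

These are the assumptions of \citet{zxw}, who also require $p\to\infty$ and
$\tr\bSig^4\to\infty$. The former follows from Assumption \ref{as1}, and the
latter is not needed.

\begin{theorem}\label{thm1}
Under Assumption \ref{as2},
\begin{equation}\label{eq:expansion}
  \sqrt n\,(\hat\theta_n-\theta)
  =\frac1{\sqrt n}\sum_{i=1}^n\big(W_i^2-\E W^2\big)+O_p(\delta\varepsilon).
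\end{equation}
Moreover $\hat\theta_n-\theta=O_p(\delta/\sqrt n)$, and in particular
$\hat\theta_n-\theta\topr0$.
\end{theorem}

The two asymptotic variances of \citet{zxw} are
\[
  \sigma_1^2=2\Big(\frac{\tau-2}{p}+2s\Big)^2,\qquad
  \sigma_2^2=\var\big[(R-1)^2-2vR\big],
\]
with $\tau$ as in case (i) below. Both are asymptotic forms of
\[
  \omega^2=\sigma_2^2+4vq+2q^2.
\]

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} hold, together with one of the following:
\begin{itemize}
\item[(i)] $v\sim\tau/p$ and $\var[(R-1)^2]\sim2\tau^2/p^2$ for a constant
  $\tau>0$, and $\sigma=\sigma_1$;
\item[(ii)] $\liminf\sigma_2>0$, and $\sigma=\sigma_2$;
\item[(iii)] more generally, $\delta\varepsilon=o(\omega)$, and $\sigma$ is any
  sequence with $\sigma\sim\omega$.
\end{itemize}
Then
\begin{equation}\label{eq:clt}
  \frac{\sqrt n}{\sigma}\,(\hat\theta_n-\theta)\tod N(0,1)
\end{equation}
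if and only if
\begin{equation}\label{eq:L}
  \sigma^{-2}\,\E\big[(R-1)^4;\ (R-1)^2>t\sigma\sqrt n\,\big]\to0
  \quad\text{for every }t>0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 2.2 of \citet{zxw} asserts \eqref{eq:clt} without \eqref{eq:L}. Our case
(i) has the same hypotheses as theirs, so it covers every instance in which
their assertion is true. Their case (ii) asks only that $v=O(1)$. This already
follows from Assumption \ref{as2}, so read literally it includes case (i), with a
conflicting variance (Example \ref{ex:normal}). Their proof neglects $o(1)$ terms
against $\sigma_2^2$, and our case (ii) makes the required lower bound explicit.
Case (iii) extends it to $\sigma_2\to0$, provided that
$vq+q^2+\delta^2\varepsilon^2=o(\sigma_2^2)$.
\end{remark}

\subsection{Examples}\label{sec:examples}

Condition \eqref{eq:L} holds whenever $(R-1)^4/\sigma^2$ is uniformly integrable.
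The first two examples use this to obtain \eqref{eq:clt} for the four families in
Examples 2.1--2.4 of \citet{zxw}.

\begin{example}[Asymptotically normal radius]
In case (i) we have $p^2\E(R-1)^4\to3\tau^2$ and $\sigma_1\ge\tau/p$. Suppose also
that $\sqrt p\,(R-1)\tod N(0,\tau)$. The nonnegative variables $p^2(R-1)^4$ then
converge in law, and their means converge to the mean of the limit. Hence they
are uniformly integrable, and \eqref{eq:clt} holds.

This applies to $\xi^2=\sum_{j\le p}Y_j^2$, where the $Y_j$ are i.i.d.\ with a
fixed law, $\E Y_1^2=1$, $\E Y_1^8<\infty$ and $\tau=\var(Y_1^2)>0$. Indeed
$v=\tau/p$ and $\E(R-1)^4=3\tau^2/p^2+O(p^{-3})$. Normal data have $\tau=2$. It
also applies to the Kotz-type radius $\xi^2=\Gamma^2/(p+1)$, where $\Gamma$ has the
Gamma$(p,1)$ law. Here $\sqrt p\,(R-1)$ tends to $N(0,4)$ by the delta method and
has bounded moments of every order, so case (i) holds with $\tau=4$.
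\end{example}

\begin{example}[Normal scale mixtures]
Let $\xi^2=M\chi_p^2$ with independent factors, where $M\ge0$ has a fixed
continuous law with $\E M=1$ and $\E M^4<\infty$. Then $R\to M$ in $L^4$, so
$(R-1)^4$ is uniformly integrable and $\sigma_2^2\to\var[(M-\E M^2)^2]>0$. Thus
case (ii) gives \eqref{eq:clt}. This covers the multivariate Laplace distribution
and the multivariate $t$ distribution with more than eight degrees of freedom.
\end{example}

The next three examples satisfy all hypotheses of the corresponding case of
\citet[Theorem 2.2]{zxw}, but not its conclusion.

\begin{example}[Case (i) needs \eqref{eq:L}]
Take $p=n$ and $\bSig=\bI_p$. Let $R-1$ be symmetric, with $(R-1)^2=1$ with
probability $2/n^2$ and $(R-1)^2=1/n$ otherwise. Then $v=1/n+O(n^{-2})$ and
$\var[(R-1)^2]\sim2/n^2$, so case (i) holds with $\tau=1$ and $\sigma_1^2=2/n^2$.
The left side of \eqref{eq:L} equals $1$ for large $n$, so \eqref{eq:clt} fails.
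In fact, with probability tending to one, every observation has $(R-1)^2=1/n$.
Since $W^2-\E W^2=(R-1)^2-v-2v(R-1)$, the right side of \eqref{eq:expansion} is
$O_p(n^{-3/2})$, and $\sqrt n(\hat\theta_n-\theta)/\sigma_1\topr0$.
\end{example}

\begin{example}[Case (ii) needs \eqref{eq:L}]
Take $p=n$ and $\bSig=\bI_p$. Let $R=\sqrt n$ with probability $n^{-2}$, and
otherwise let $R$ be exponential, with its mean chosen so that $\E R=1$. Then
$(\E R^2,\E R^3,\E R^4)\to(2,6,25)$ and
\[
  \sigma_2^2=\E R^4-(\E R^2)^2-4\,\E R^2\,\E R^3+4(\E R^2)^3\to5 .
\]
The atom contributes $1/5+o(1)$ to the left side of \eqref{eq:L}, so
\eqref{eq:clt} fails.
\end{example}

\begin{example}[Case (ii) needs a restriction on $\sigma_2$]\label{ex:normal}
Let $\X$ be normal with $p=2n$, and let $\bSig$ have the eigenvalues $1$ and $3$,
each with multiplicity $n$. Then $v=O(1)$ and $\sigma_2^2\sim8/p^2$. But
\eqref{eq:clt} holds with $\sigma_1^2=8s^2$, where $s=5/(4p)$. Hence
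$\sqrt n(\hat\theta_n-\theta)/\sigma_2\tod N(0,25/16)$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The expansion \eqref{eq:expansion} reduces the kurtosis estimator to a sum of
independent scalar variables. Consistency, both variance formulas of \citet{zxw}
and the exact condition for normality follow from it. The variance $\omega^2$
also covers radii that lie between the light-tailed and heavy-tailed cases. We
have not determined the limit law when $\delta\varepsilon=o(\omega)$ fails, as it
does for data uniform on a sphere, where the leading term in
\eqref{eq:expansion} vanishes.

\begin{thebibliography}{9}

\bibitem[Bao and Ullah(2010)]{bao}
Y.~Bao and A.~Ullah.
Expectation of quadratic forms in normal and nonnormal variables with applications.
\emph{Journal of Statistical Planning and Inference}, 140(5):1193--1205, 2010.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding.
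A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem[Hu et~al.(2019)]{hu}
J.~Hu, W.~Li, Z.~Liu, and W.~Zhou.
High-dimensional covariance matrices in elliptical distributions with application
to spherical test.
\emph{Annals of Statistics}, 47(1):527--555, 2019.

\bibitem[Kallenberg(2002)]{kallenberg}
O.~Kallenberg.
\emph{Foundations of Modern Probability}, second edition. Springer, 2002.

\bibitem[Ke et~al.(2018)]{ke}
Z.~T. Ke, K.~Bose, and J.~Fan.
Higher moment estimation for elliptically-distributed data: Is it necessary to use
a sledgehammer to crack an egg? arXiv:1812.05697, 2018.

\bibitem[Wang and Lopes(2023)]{wl23}
S.~Wang and M.~E. Lopes.
A bootstrap method for spectral statistics in high-dimensional elliptical models.
\emph{Electronic Journal of Statistics}, 17(2):1848--1892, 2023.

\bibitem[Wang and Lopes(2024)]{wl24}
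S.~Wang and M.~E. Lopes.
Testing elliptical models in high dimensions. arXiv:2408.05514, 2024.

\bibitem[Zhou et~al.(2024)]{zxw}
B.~Zhou, P.~Xu, and C.~Wang.
Statistical inference on kurtosis of elliptical distributions.
arXiv:2408.12131, 2024.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs and supporting lemmas}\label{sec:proofs}

Assumption \ref{as2} is in force throughout. We write
$\Lp{k}{\zeta}=(\E|\zeta|^k)^{1/k}$, and $x\lesssim y$ means $x\le Cy$ for a
constant $C$ independent of $n$. The theorems are invariant under shifting and
rescaling the data, so we take $\bmu=\bm0$ and $\tr\bSig=1$.

The eigenvalues $\lambda_j$ of $\bSig$ are then probability weights, and Jensen's
inequality gives $s^3=(\sum_j\lambda_j\cdot\lambda_j)^3\le\sum_j\lambda_j^4=\gamma s^2$.
Also $1+v=\E R^2=\theta+2\theta/p$. With the Cauchy--Schwarz inequality, these give
\begin{equation}\label{eq:basic}
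  1/p\le s\le\gamma\le1,\qquad 0\le q\le2s,\qquad
  v+s\le\delta\lesssim1,\qquad |\theta-1|\lesssim\delta.
\end{equation}

We need two lemmas. The first is the counting argument of \citet{hoeffding}. The
second uses the standard polar decomposition of a normal vector, as do \citet{hu}
and \citet{zxw}. We apply it to the traceless part of $\bSig$.

\begin{lemma}\label{lem:U}
If $\E g=0$, then $\Lp{2}{\Un g}\lesssim n^{-1/2}\Lp{2}{g}$. If
$\E(g\mid\X_i)=0$ for $i=1,\dots,4$, then $\Lp{2}{\Un g}\lesssim n^{-1}\Lp{2}{g}$.
\end{lemma}

\begin{proof}
Expand $\E(\Un g)^2$ as an average over pairs of quadruples. Each term is at most
$\E g^2$, and it vanishes if the quadruples are disjoint. Under the second
hypothesis it also vanishes if they share exactly one index, as one sees by
conditioning on the shared observation. The proportion of pairs sharing at least
$k$ indices is $O(n^{-k})$.
\end{proof}

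\begin{lemma}\label{lem:mom}
We have
\begin{gather}
  \E\|\X\|^4=\theta(1+2s),\qquad
  \E(\X\trans\bSig\X)^2=\theta s^2(1+2\gamma),\qquad
  \Lp{4}{\X_1\trans\X_2}\lesssim\sqrt s,\label{eq:X}\\
  \E V=0,\quad \E V^2=q+O(s^2),\quad \var(V^2)=2q^2+O(\gamma s^2),\quad
  \Lp{6}{V}\lesssim\sqrt q.\label{eq:V}
\end{gather}
\end{lemma}

\begin{proof}
Write $\U=\Z/\|\Z\|$ with $\Z$ standard normal, so that $\U$ and $\|\Z\|$ are
independent. Since $\E\|\Z\|^4=p(p+2)$, every homogeneous quartic polynomial $f$
satisfies $\E f(\X)=\theta\,\E f(\bSig^{1/2}\Z)$. The two identities in
\eqref{eq:X} thus follow from $\E(\Z\trans\bm M\Z)^2=\tr^2\bm M+2\tr\bm M^2$ with
$\bm M=\bSig$ and $\bm M=\bSig^2$. Conditioning on $\X_1$ gives in the same way
$\E(\X_1\trans\X_2)^4=3\theta\,\E(\X\trans\bSig\X)^2\lesssim s^2$.

Next let $G=\Z\trans(\bSig-\bI_p/p)\Z=V\,\|\Z\|^2/p$. By independence,
\begin{equation}\label{eq:GV}
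  \E G^k=\E V^k\prod_{j=0}^{k-1}(1+2j/p).
\end{equation}
In law $G=\sum_jd_jZ_j^2$ with $d_j=\lambda_j-1/p$, so its cumulants are
$\kappa_k=2^{k-1}(k-1)!\sum_jd_j^k$. Thus $\kappa_1=0$, $\kappa_2=q$ and
$|\kappa_k|\lesssim q^{k/2}$ for $k\le6$. Also
$\kappa_4\lesssim\tr\bSig^4+p^{-3}\lesssim\gamma s^2$. Hence $\E G=0$, $\E G^2=q$,
$\E G^4=3q^2+O(\gamma s^2)$ and $\E G^6\lesssim q^3$. Now \eqref{eq:GV} and
\eqref{eq:basic} give \eqref{eq:V}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
\emph{The kernel.} Put $a_i=\|\X_i\|^2-1$ and $b_i=\X_i\trans\bSig\X_i$, so that
$\E a_i=0$ and $\E b_i=s$. Define
\[
  A=\tfrac12\|\X_1-\X_2\|^2-1=\tfrac12(a_1+a_2)-\X_1\trans\X_2,\qquad
  B=\tfrac12(\X_1-\X_2)\trans(\X_3-\X_4),
\]
and let $A'$ be the independent copy of $A$ built from $\X_3,\X_4$. Then
$(T_2+2T_3)(\hat\theta_n-\theta)=\Un h$ whenever $T_2+2T_3>0$, where
\[
  h=(A-A')^2+(1-\theta)(1+A)(1+A')-2(1+\theta)B^2 .
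\]
Since $\|\X\|^2-1=(R-1)+RV$, Lemma \ref{lem:mom} and the independence of $R$ and
$V$ show that $a_1$, $A$ and $B$ all have $L^4$ norm $O(\sqrt\delta)$. As
$|\theta-1|\lesssim\delta$, the triangle inequality gives
$\Lp{2}{h}\lesssim\delta$.

\emph{Its projection.} The vector $\X_2$ is symmetric with covariance $\bSig$, so
\[
  \E(A\mid\X_1)=\frac{a_1}2,\qquad
  \E(A^2\mid\X_1)=\frac{a_1^2+\E a_1^2}4+b_1,\qquad
  \E(B^2\mid\X_1)=\frac{b_1+s}2 .
\]
Therefore $\E h=\E a_1^2+2s+1-\theta-2(1+\theta)s$, which is zero by
\eqref{eq:X}, and
\[
  \psi(\X_1):=4\,\E(h\mid\X_1)=(\|\X_1\|^2-\theta)^2-4\theta b_1+\text{constant}.
\]
By the symmetries of $h$, we have $4\,\E(h\mid\X_i)=\psi(\X_i)$ for every $i\le4$.
The second part of Lemma \ref{lem:U} thus applies to
$h-\frac14\sum_{i\le4}\psi(\X_i)$, whose $L^2$ norm is at most $5\Lp{2}{h}$. It
yields
\begin{equation}\label{eq:proj}
  \sqrt n\,\Un h=\frac1{\sqrt n}\sum_{i=1}^n\psi(\X_i)+O_p(\delta/\sqrt n).
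\end{equation}

\emph{From a product to a sum.} We have $\|\X\|^2-\theta=W+\Delta$, where
\[
  \Delta=(R-1)V+2\theta/p,\qquad
  \Lp{4}{\Delta}\lesssim\sqrt{\delta s},\qquad
  \Lp{4}{W}\lesssim\sqrt\delta .
\]
Hence $\Lp{2}{(W+\Delta)^2-W^2}\lesssim\delta\sqrt s\le\delta\sqrt\gamma$. By
\eqref{eq:X} and \eqref{eq:basic}, also
$\var(b_1)=s^2(\theta-1+2\theta\gamma)\lesssim\delta^2\gamma$. It follows that
$\var(\psi(\X)-W^2)\lesssim\delta^2\gamma$. Since $\E\psi(\X)=0$,
\eqref{eq:proj} becomes
\[
  \sqrt n\,\Un h=\frac1{\sqrt n}\sum_{i=1}^n(W_i^2-\E W^2)+O_p(\delta\varepsilon),
\]
and the right side is $O_p(\delta)$. Finally, the kernel $(1+A)(1+A')+2B^2$ of
$T_2+2T_3$ has mean $1+2s$ and is bounded in $L^2$. So
$T_2+2T_3=1+2s+O_p(n^{-1/2})$ by Lemma \ref{lem:U}, and its reciprocal is
$1+O_p(\varepsilon)$. Multiplying by this reciprocal proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

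\begin{proof}
We prove case (iii), and then check that it contains the other two.

\emph{The variance.} The variable $D=R-1-v$ is independent of $V$, with $\E D=-v$,
$\E D^2=v+v^2$ and $\var(D^2)=\sigma_2^2$. In $W^2=D^2+2DV+V^2$ the first term is
uncorrelated with the other two, because $\E V=0$. By \eqref{eq:V} and
\eqref{eq:basic},
\[
  \var(W^2)=\sigma_2^2+4(v+v^2)\,\E V^2+\var(V^2)-4v\,\E V^3
  =\omega^2+O(\delta^2\gamma+vq^{3/2}).
\]
Here $\delta^2\gamma\le(\delta\varepsilon)^2=o(\omega^2)$ and
$vq^{3/2}\le\omega^2\sqrt q=o(\omega^2)$. Thus $\var(W^2)\sim\sigma^2$.

\emph{The limit law.} Let $\mathcal L$ be the class of sequences of random
variables $\zeta_n$ such that $\E[\zeta_n^2;\,|\zeta_n|>t\sqrt n]\to0$ for every
$t>0$. We use the Lindeberg--Feller theorem \citep[Chapter 5]{kallenberg} in the
following form. If $\E\zeta_n=0$ and $\E\zeta_n^2\to1$, then the sum of $n$
independent copies of $\zeta_n$, divided by $\sqrt n$, tends in law to $N(0,1)$ if
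and only if $\zeta_n\in\mathcal L$. By Theorem \ref{thm1}, \eqref{eq:clt} is
therefore equivalent to $(W^2-\E W^2)/\sigma\in\mathcal L$. Condition
\eqref{eq:L} says that $(R-1)^2/\sigma\in\mathcal L$.

The class $\mathcal L$ is closed under domination in absolute value and under
constant multiples. It contains $\max(|\zeta_n|,|\zeta_n'|)$ whenever it contains
$\zeta_n$ and $\zeta_n'$, so it is closed under sums. It contains $V^2/\sigma$,
whose third moment is bounded by \eqref{eq:V} and $q\le\omega$. It also contains
the deterministic sequence $\delta/\sigma=o(\sqrt n)$. Since
$v^2+\E W^2\lesssim\delta$, we have the pointwise bounds
\[
  |W^2-\E W^2|\lesssim(R-1)^2+V^2+\delta,\qquad
  (R-1)^2\lesssim|W^2-\E W^2|+V^2+\delta .
\]
Hence \eqref{eq:clt} and \eqref{eq:L} are equivalent.

\emph{Case (i).} The standard deviation of $2vR$ is $2v^{3/2}=o(1/p)$, so
$\sigma_2^2\sim2\tau^2/p^2$ and
\[
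  \omega^2\sim\frac{2\tau^2}{p^2}+\frac{4\tau q}{p}+2q^2
  =2\Big(\frac\tau p+q\Big)^2=\sigma_1^2 .
\]
Also $\E(R-1)^4\sim3\tau^2/p^2$, so $\delta\lesssim s=1/p+q/2\lesssim\sigma_1$.
Since $\varepsilon\to0$, case (iii) applies.

\emph{Case (ii).} Since $q\to0$ and $v\lesssim1$, we have
$\omega^2=\sigma_2^2+o(1)\sim\sigma_2^2$. Since $\delta\varepsilon\to0$, case (iii)
applies again.
\end{proof}

\end{document}
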